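# A Sign-Test Proof of the Reference-Weighted Trajectory Balance Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reference-Weighted Trajectory Balance (RWTB) loss of Tian et al. trains a Boltzmann sampler from reweighted reference samples. Its main guarantee has two parts: the population loss vanishes exactly at the target and controls the KL divergence, and the empirical loss is close to the population loss. The difficulty lies in the second part, because the empirical loss is a ratio of dependent random sums. Both the original proof and the shorter standard proof estimate the two sums separately and then recombine them. In this paper, we replace these steps by a sign test: the ratio exceeds a threshold exactly when one i.i.d. sum is positive. Chebyshev's inequality for that sum completes the proof, with no estimate of the denominator and no moment bound for the ratio. We recover the full guarantee under the original hypotheses and halve its explicit constant. The same test improves the sampling term of the KL bound from $N^{-1/4}$ to the optimal order $N^{-1/2}$.

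## 1 Introduction

Many equilibrium computations in physics and chemistry require samples from a Boltzmann density

$$\pi(x)=\frac{e^{-\beta E(x)}}{Z_\beta},\qquad Z_\beta=\int_{\mathcal X}e^{-\beta E(x)}\,dx, \tag{1}$$

where the energy $E$ can be evaluated but $Z_\beta$ is unknown. Tian et al. [1] fit a model density $\pi_1$ and a scalar $Z$ by minimizing an importance-weighted squared residual, the RWTB loss. Their guarantee consists of a population statement [1, Theorem 3.2] and its finite-sample completion [1, Theorem 3.3]. Together, these bound $\mathrm{KL}(\pi\|\pi_1)$ in terms of the loss on $N$ samples.

The population statement is a short computation. The finite-sample statement needs more work, because the weights are divided by their random total. The proof in [1] splits according to whether that total is small, bounds the mean squared error on both events, and applies Markov's inequality. The standard argument for self-normalized importance sampling [2, 3] avoids the split. It still needs an error decomposition, two different variance estimates, and a mean-square bound for the ratio.

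In this paper, we fix the threshold first and clear the denominator before estimating anything. Only the sign of the denominator then matters, and the tail event of the ratio becomes a tail event of an ordinary sum.

Our contributions are twofold. (1) We prove both theorems at full strength, using only Jensen's and Chebyshev's inequalities. The simplification lies in the finite-sample step. For the population step we give a condensed form of the existing argument. (2) Applying the same test to the log-density ratio, we obtain a KL bound with a faster rate that holds for all $Z$ simultaneously.

## 2 Related Work

Trajectory balance and its zero-loss property were introduced in [4]. The loss is a second moment of a log-density ratio, closely related to the log-variance loss [5]. Hu et al. [6] bound the symmetric KL divergence of discrete GFlowNets by the square root of a balance loss, up to a coverage factor. We study the reference-weighted loss of [1], to which Theorems 3.2 and 3.3 below are due.

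For the finite-sample step, the closest result is that of Agapiou et al. [2, Theorem 2.1]. For test functions with $|f|\le1$, they bound the mean squared error of self-normalized importance sampling by $4\rho/N$, where $\rho$ is the second moment of the normalized weight. This already implies the deviation bound in [1]. Its standard proof, familiar from particle filtering [3], is the simplest earlier route we know. Other analyses, including recent ones, also control the normalizing sum separately [7–10]. We use none of these results, and compare the arguments in Section 4.

Clearing the denominator of a ratio of means is Fieller's device [11]. Reading the tails of an estimator from the sign of a monotone estimating function is standard in robust statistics [12, 13]. Owen [14] uses the estimating-equation form of self-normalized importance sampling to approach zero variance. The sign test is an instance of these classical ideas. Our contribution is to show that it replaces all of the ratio analysis behind the RWTB guarantee.

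## 3 Methodology

Section 3.1 fixes the setting, Section 3.2 introduces the sign test, and Section 3.3 states the guarantees. Complete proofs appear in Appendix A.

### 3.1 Problem Setting

We work under the hypotheses of [1] and omit the fixed reference parameter $\theta$. Let $\mathcal X\subseteq\mathbb R^d$, $E:\mathcal X\to\mathbb R$ and $0<Z_\beta<\infty$, so that $\pi>0$ on $\mathcal X$. The model $\pi_1$ is a probability density on $\mathcal X$ with parameters $\phi$. Densities that agree almost everywhere are identified. For $Z>0$, the *residual* is

$$r=\log\pi_1+\beta E+\log Z=c-\ell,\qquad\text{where}\quad \ell=\log\frac{\pi}{\pi_1},\quad c=\log\frac{Z}{Z_\beta}. \tag{2}$$

By definition, $\mathbb E_\pi[\ell]=\mathrm{KL}(\pi\|\pi_1)$.

The *reference* consists of a probability density $\pi_{\rm ref}$ on a space $\mathcal Y$ and a map $R:\mathcal Y\to\mathcal X$ with Jacobian factor $J\ge0$. It satisfies $\pi_{\rm ref}(y)>0$ whenever $\pi(R(y))>0$, and

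$$\int_{\mathcal Y}f(R(y))J(y)\,dy=\int_{\mathcal X}f(x)\,dx \tag{3}$$

for integrable $f$, hence also for measurable $f\ge0$ by monotone convergence. Eq. (3) is the standing assumption [1, Eq. (24)]. For a diffeomorphism, it is the change-of-variables formula.

Define the weights and their second moment by

$$\omega(y)=\frac{e^{-\beta E(R(y))}J(y)}{\pi_{\rm ref}(y)},\qquad w=\frac{\omega}{Z_\beta},\qquad \rho=\mathbb E_{\pi_{\rm ref}}[w^2]. \tag{4}$$

In the notation of [1], $\rho=\exp(D_{2,\theta})$.

Draw $y_1,\dots,y_N$ independently from $\pi_{\rm ref}$, and set $x_i=R(y_i)$ and $\alpha_i=\omega(y_i)/\sum_j\omega(y_j)$. As in [1], the $\alpha_i$ are assumed to be well defined almost surely, which is automatic for a diffeomorphism. The population and empirical losses are

$$\mathcal L_{\rm RWTB}(\phi,Z)=\frac{\mathbb E_{\pi_{\rm ref}}[\omega(y)\,r(R(y))^2]}{\mathbb E_{\pi_{\rm ref}}[\omega(y)]},\qquad \mathcal L_N(\phi,Z)=\sum_{i=1}^N\alpha_i\,r(x_i)^2. \tag{5}$$

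Since $w\,\pi_{\rm ref}=(\pi\circ R)\,J$, Eq. (3) applied to $\pi f$ gives

$$\mathbb E_{\pi_{\rm ref}}[w(y)f(R(y))]=\mathbb E_\pi[f] \tag{6}$$

whenever $f$ is nonnegative or $\pi$-integrable. In particular, $\mathbb E_{\pi_{\rm ref}}[w]=1$.

### 3.2 The Sign Test

For a function $f$ on $\mathcal X$, write $m=\mathbb E_\pi[f]$ and $m_N=\sum_i\alpha_if(x_i)$. Multiplying by the positive number $\sum_jw(y_j)$ shows that, for every threshold $a$,

$$m_N>a\quad\Longleftrightarrow\quad\sum_{i=1}^N w(y_i)\bigl(f(x_i)-a\bigr)>0. \tag{7}$$

The summands are i.i.d., with mean $m-a$ by Eq. (6). Thus $m_N$ overshoots $m$ by more than $t$ exactly when a sum with mean $-Nt$ is positive. Chebyshev's inequality then gives the following lemma.

**Lemma 3.1 (Sign test).** *Suppose that $\rho<\infty$ and that $f\circ R$ takes values in an interval of finite length $B$. For every $t>0$,*

$$\mathbb P\bigl(|m_N-m|>t\bigr)\le\frac{2B^2\rho}{Nt^2}. \tag{8}$$

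### 3.3 Theoretical Analysis

We number the two parts of the guarantee as in [1]. The first concerns the population loss and needs no bound on the residual or on $\rho$.

**Theorem 3.2.** *For every $\phi$ and every $Z>0$,*

$$\mathcal L_{\rm RWTB}(\phi,Z)=0\quad\Longleftrightarrow\quad\pi_1=\pi\ \text{ and }\ Z=Z_\beta, \tag{9}$$

*and*

$$\bigl|\mathrm{KL}(\pi\|\pi_1)-\log(Z/Z_\beta)\bigr|\le\sqrt{\mathcal L_{\rm RWTB}(\phi,Z)}. \tag{10}$$

*In particular, $\mathrm{KL}(\pi\|\pi_1)\le\sqrt{\mathcal L_{\rm RWTB}(\phi,Z_\beta)}$.*

The second part is the sign test for $f=r^2$. It is stated in [1] with $\mathcal O$-notation, and the proof there gives twice the error term below.

**Theorem 3.3.** *Fix $(\phi,Z)$ and $\delta\in(0,1)$, and let $C=\sup_y|r(R(y))|$. With probability at least $1-\delta$,*

$$\bigl|\mathcal L_N(\phi,Z)-\mathcal L_{\rm RWTB}(\phi,Z)\bigr|\le C^2\sqrt{\frac{2\rho}{N\delta}}. \tag{11}$$

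*If $Z=Z_\beta$, then on the same event*

$$\mathrm{KL}(\pi\|\pi_1)\le\sqrt{\mathcal L_N(\phi,Z_\beta)+C^2\sqrt{\frac{2\rho}{N\delta}}}. \tag{12}$$

At zero empirical loss, the bound in Eq. (12) has order $N^{-1/4}$. Testing $f=\ell$ instead gives a faster rate. Since $\ell$ does not involve $Z$, it also allows $Z$ to be fitted on the same samples.

**Corollary 3.4.** *Fix $\phi$ and $\delta\in(0,1)$. Suppose that $\rho<\infty$ and that $\ell\circ R$ takes values in an interval of finite length $B$. With probability at least $1-\delta$, simultaneously for all $Z>0$,*

$$\bigl|\mathrm{KL}(\pi\|\pi_1)-\log(Z/Z_\beta)\bigr|\le\sqrt{\mathcal L_N(\phi,Z)}+B\sqrt{\frac{2\rho}{N\delta}}. \tag{13}$$

By Eq. (2), one may take $B=2C$ whenever $C$ is finite for some $Z$. Appendix A.4 shows that the order $N^{-1/2}$ cannot be improved.

## 4 Comparison of Proofs

We address two questions. (**Q1**) Which steps of the original proof are removed? (**Q2**) Which steps of the shortest earlier proof are removed? Write $S=\frac1N\sum_iw(y_i)$ and $U=\frac1N\sum_iw(y_i)f(x_i)$, so that $m_N=U/S$.

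**The original proof (Q1).** The argument in [1, Appendix A.3] bounds the variance of $U-mS$ and uses it on the event $\{S\ge1/2\}$. It bounds the probability of the complement through the variance of $S$, and uses the worst-case error there. It then adds the two mean-square contributions and applies Markov's inequality. Eq. (7) holds however small $S$ is, so the split, the variance of $S$ and the mean-square bound all disappear.

**The standard proof (Q2).** In its shortest form, the argument behind [2, 3] centers $f$ so that $|f|\le B/2$ and writes

$$m_N-m=(U-m)-m_N(S-1).$$

It replaces the random coefficient $m_N$ by its worst case and bounds the variances of $U$ and $S$. It then combines the two dependent errors in $L^2$ and applies Markov's inequality. In Eq. (7), the coefficient of $S$ is the constant $a$. Hence $U-aS$ is already an i.i.d. average, and there is nothing to decompose or recombine.

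Table 1: Ingredients of three proofs of the deviation bound.

| | Original [1] | Standard [2, 3] | Sign test |
|---|---|---|---|
| Variance estimates | $U-mS$ and $S$ | $U$ and $S$ | $U-aS$ |
| Concentration of the denominator | needed | needed | not needed |
| Handling of the ratio | split into two events | decomposition and $L^2$ triangle inequality | cross-multiplication |
| Mean-square bound for the ratio | needed | needed | not needed |
| Final step | Markov | Markov | Chebyshev, for $f$ and $-f$ |
| Coefficient of $C^2\sqrt{\rho/(N\delta)}$ | $2\sqrt2$ | $1$ | $\sqrt2$ |

## 5 Limitations and Future Work

Our proof of Theorem 3.2 is shorter than the one in [1] but uses the same ideas, and we claim no new method for that part. The sign test gives a constant larger by $\sqrt2$ than the standard route. It also bypasses the mean-square bound, which the RWTB guarantee does not assert but which is useful elsewhere. As in [1], the finite-sample statements require $\phi$ to be fixed independently of the samples, and they are informative only for bounded residuals and finite $\rho$. Bounds that are uniform in $\phi$ would require assumptions on the model class.

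## 6 Conclusion

The RWTB guarantee follows from Jensen's inequality for the residual and Chebyshev's inequality for one i.i.d. sum. Comparing the empirical loss with a fixed threshold removes the need to analyze its random normalization. The same comparison yields a KL bound of optimal order in the sample size.

## A Theoretical Details and Proofs

### A.1 Proof of Lemma 3.1

*Proof.* Put $a=m+t$. Both $m_N$ and, by Eq. (6), $m$ are averages of $f\circ R$, so they lie in the given interval. If $a$ lies outside it, the event $\{m_N>a\}$ is empty. Otherwise, the i.i.d. variables $\xi_i=w(y_i)(f(x_i)-a)$ have mean $-t$ and second moment at most $B^2\rho$. By Eq. (7) and Chebyshev's inequality,

$$\mathbb P(m_N>m+t)=\mathbb P\Bigl(\sum_{i=1}^N(\xi_i+t)>Nt\Bigr)\le\frac{B^2\rho}{Nt^2}.$$

Adding the same bound for $-f$ gives Eq. (8). ∎

### A.2 Proof of Theorem 3.2

*Proof.* Divide the numerator and denominator of $\mathcal L_{\rm RWTB}$ by $Z_\beta$. Eqs. (6) and (2) give

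$$\mathcal L_{\rm RWTB}(\phi,Z)=\mathbb E_\pi[r^2]=\mathbb E_\pi[(\ell-c)^2]. \tag{14}$$

Eq. (10) is trivial if this is infinite, and otherwise it is Jensen's inequality $(\mathbb E_\pi[\ell]-c)^2\le\mathbb E_\pi[(\ell-c)^2]$. Taking $c=0$ gives the last assertion of the theorem.

Since $\pi>0$, the loss vanishes if and only if $\pi=e^c\pi_1$ almost everywhere. Both densities integrate to one, so this holds if and only if $c=0$ and $\pi=\pi_1$. This is Eq. (9). ∎

### A.3 Proof of Theorem 3.3

*Proof.* If $C=0$, both losses vanish and Eq. (11) holds. Otherwise we may assume that $C$ and $\rho$ are finite, since the bounds are vacuous if not. Apply Lemma 3.1 with

$$f=r^2,\qquad B=C^2,\qquad t=C^2\sqrt{2\rho/(N\delta)}.$$

Here $m_N=\mathcal L_N$, and $m=\mathcal L_{\rm RWTB}$ by Eq. (14), so Eq. (11) follows. Substituting it into Eq. (10) at $Z=Z_\beta$ gives Eq. (12). ∎

### A.4 Proof and Sharpness of Corollary 3.4

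*Proof.* Take $f=\ell$, so that $m=\mathrm{KL}(\pi\|\pi_1)$. By Lemma 3.1, the event $|m_N-m|\le B\sqrt{2\rho/(N\delta)}$ has probability at least $1-\delta$. (If $B=0$, then $m_N=m$.) This event does not depend on $Z$. For every $Z>0$, Jensen's inequality gives

$$|m_N-c|=\Bigl|\sum_i\alpha_i\,r(x_i)\Bigr|\le\sqrt{\mathcal L_N(\phi,Z)}.$$

The triangle inequality yields Eq. (13). ∎

**Sharpness.** Let $\mathcal X=\mathcal Y=[0,1]$, $R=\mathrm{Id}$, $E=0$ and $Z=Z_\beta=1$. With $p=(2N)^{-1/2}$, define

$$\pi_1=\begin{cases}3/2&\text{on }[0,p/2),\\ 1/2&\text{on }[p/2,p),\\ 1&\text{on }[p,1],\end{cases}\qquad\qquad \pi_{\rm ref}=\begin{cases}p&\text{on }[0,p),\\ 1+p&\text{on }[p,1].\end{cases}$$

Both are probability densities, and

$$B=\log3,\qquad \rho=1+\frac{1-p}{1+p}\le2,\qquad \mathrm{KL}(\pi\|\pi_1)=\frac p2\log\frac43=\frac{\log(4/3)}{\sqrt{8N}}.$$

With probability at least $1-Np^2=1/2$, no sample falls in $[0,p)$, and then $\mathcal L_N=0$. Hence, for $\delta<1/2$, the last term of Eq. (13) cannot be replaced by $o(N^{-1/2})$ uniformly over problems with $B\le\log 3$ and $\rho\le2$.
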